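\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for distributed randomized Kaczmarz\\ with adversarial workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed linear solver can defend itself against dishonest workers by putting each step to a vote. Li, Huang and Needell stated a mean squared error bound for a randomized Kaczmarz method of this kind. We prove their bound by factoring one difference of squares. The proof uses no auxiliary iterate, projection matrix or earlier convergence result, and it extends to an arbitrary block-list. We determine exactly which block-lists preserve the original bound. We also show that the constant in the second half of their theorem is incorrect as printed, and replace it with the optimal one.
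\end{abstract}

\section{Introduction}
When a server cannot trust its workers, it can send one task to several of them and accept the most frequent answer. A wrong answer will sometimes win, and the question is how much error such wins leave behind.

\citet{li2022} study this question for the randomized Kaczmarz (RK) method. Let $Ax^*=b$, where $A\in\R^{d_1\times d_2}$ is nonzero and has rows $A_i$. There are $N$ workers, divided into categories $C_0,\dots,C_k$ of sizes $Np_0,\dots,Np_k$. Category $C_0$ is reliable, and $p=1-p_0$ is the adversary rate. Category $C_\ell$ has an error vector $e_\ell\in\R^{d_1}$, with $e_0=0$. Given a row index $i$ and an estimate $x$, its members report the residual
\begin{equation}\label{eq:report}
b[i]+e_\ell[i]-A_ix .
\end{equation}
The server takes a Kaczmarz step with the winning report. The main result of \citet[Theorem~3.3]{li2022}, stated there without proof, says that the mean squared error decays geometrically up to a horizon. The horizon depends on the errors $e_\ell$ and on how often each category wins.

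\subsection{Contribution}
We (i) prove the bound of \citet{li2022}, with its original constants, in three displayed lines, (ii) cover the block-list in the same argument, and (iii) show that the two changes we make to the printed statement are forced. One change is a condition on the block-list, which is automatic if no worker is blocked. The other corrects the constant for bounded errors.

The proof rests on two properties of a Kaczmarz step: it moves along $A_i$, and it solves the reported equation. If $z$ and $z'$ are the errors before and after the step, the first property gives $z'-z$ and the second gives $A_i(z'+z)$. These are all that is needed to evaluate $\langle z'-z,z'+z\rangle=\|z'\|^2-\|z\|^2$.

The resulting one-step identity is known, as is the plan of averaging it and iterating. What we simplify is its derivation. The best earlier arguments are already short, so the saving over them is modest. We describe it next.

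\subsection{Related work}
\noindent\textbf{Kaczmarz method.~}
The iteration is due to \citet{kaczmarz1937}. The sampling rule, and its use together with the smallest singular value, are due to \citet{strohmer2009}. \citet{needell2010} obtained a horizon for noisy right-hand sides, and \citet{zouzias2013} sharpened it. For a fixed pool of workers, the bound of \citet{li2022} can also be deduced from the one-step inequality of Zouzias and Freris by conditioning on the winning category. Proofs for noisy RK are therefore the right comparison.

One such proof introduces the iterate that a noiseless step would have produced. It applies the Pythagorean theorem to two triangles and computes two displacement lengths. This route goes back to \citet{needell2010} and is written out for time-varying noise by \citet[Theorem~2.1]{coria2024}. Another proof splits the new error into a projection of the old error and a noise term. It then uses the orthogonality of the two parts, the idempotence of the projector, and the mean of the projector; see \citet{needell2014} and \citet[Theorem~3.1]{bergou2023}. Our proof does not split the error, so it needs none of these steps.

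\vspace{4mm}
\noindent\textbf{Distributed computing.~}
The closest work is the sequel by \citet[Section~3.2]{huang2023}, which proves a bound for a variant with several rows per iteration and no block-list. It reaches the one-step identity by expanding the squared norm into three terms, multiplying out two of them, and cancelling the mixed products. In the factored form below there is no such expansion. We do not treat the multi-row variant. More recently, \citet{shvaiko2026} have adapted the idea of keeping a list of trusted sources from workers to equations.

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} restates the method of \citet{li2022}. A category is the \emph{mode} of a sample of $n$ workers if it has at least $n(1-p)$ members in the sample and more members there than any other category. The block-list rule may be any function of the counters and of $j$, including the rule that blocks nobody.

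\begin{algorithm}[h]
\caption{\textsc{Distributed RK with a block-list}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a fixed $x_0\in\R^{d_2}$; the pool $D$ holds all $N$ workers and all counters are $0$
\FOR{$j=0,1,2,\dots$}
\REPEAT
\STATE Draw a row $i$ with probability $\|A_i\|^2/\|A\|_F^2$
\STATE Independently, draw a uniform $n$-element subset of $D$ and collect its reports \eqref{eq:report}
\UNTIL{the sample has a mode $C_\ell$}
\STATE Set $i_j=i$, $\ell_j=\ell$ and $\displaystyle x_{j+1}=x_j+\frac{b[i]+e_\ell[i]-A_ix_j}{\|A_i\|^2}\,A_i^\top$\label{line:update}
\STATE Add $1$ to the counter of each sampled worker outside $C_\ell$
\STATE Remove from $D$ the workers named by the block-list rule
\ENDFOR
\end{algorithmic}
\end{algorithm}

We read the original description as follows.
\begin{itemize}
\item The reports are \eqref{eq:report}, as in the introductions of \citet{li2022} and \citet{huang2023}. The pseudocode of \citet{li2022} has the opposite sign, which diverges even without errors, and it adds the error after dividing by $\|A_i\|^2$.
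\item Votes are counted by category, as in the original formula for the mode probabilities. This is what the server observes when $e_0[i],\dots,e_k[i]$ are distinct for each $i$.
\item The index $j$ counts updates, in keeping with the original theorem, whose probabilities are conditioned on there being a mode. There is no early stopping, and we assume that each update occurs almost surely, so that $x_j$ is defined.
\end{itemize}
Section~\ref{sec:examples} shows that the bound can fail if votes or iterations are counted differently.

\section{Theoretical Results}
We first record what is needed about the vote and then prove convergence. Table~\ref{tab:notation} lists the notation. All vector norms are Euclidean.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|l||}
\hline
$\hat q^{\,\ell}_{mode}$ & Probability that $C_\ell$ is the mode of a sample from all $N$ workers\\ \hline
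$q$ & $\sum_{\ell=0}^k\hat q^{\,\ell}_{mode}$, the probability that such a sample has a mode\\ \hline
$q_\ell$ & $\hat q^{\,\ell}_{mode}/q$\\ \hline
$q_\ell^{(j)}$ & $\mathbb{P}(\ell_j=\ell)$, the probability that update $j$ comes from $C_\ell$\\ \hline
$\sigma_{\min}(A)$ & $\min_{\|z\|=1}\|Az\|$\\ \hline
$\alpha$ & $1-\sigma_{\min}^2(A)/\|A\|_F^2$, which lies in $[0,1]$\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\subsection{Mode Distribution}
The votes, the counters and the block-list depend only on which workers are drawn. Discarding the rounds without a mode therefore leaves the rows $i_0,i_1,\dots$ independent, with their original distribution, and independent of $\ell_0,\ell_1,\dots$. Since $x_j$ is determined by the earlier updates,
\begin{equation}\label{eq:indep}
i_j\text{ is independent of }(x_j,\ell_j),\qquad \mathbb{P}(i_j=i)=\|A_i\|^2/\|A\|_F^2 .
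\end{equation}
An update drawn from the full pool comes from $C_\ell$ with probability $\sum_{s\ge0}(1-q)^s\hat q^{\,\ell}_{mode}=q_\ell$. Thus $q_\ell^{(0)}=q_\ell$, and $q_\ell^{(j)}=q_\ell$ for all $j$ if nobody is blocked. The explicit formula for $\hat q^{\,\ell}_{mode}$ in \citet[Theorem~3.1]{li2022} is not needed.

\subsection{Convergence Guarantee}
If $\alpha=1$, the quotient $(1-\alpha^t)/(1-\alpha)$ below means $t$.

\begin{theorem}\label{thm:main}
Let $A\in\R^{d_1\times d_2}$ be nonzero, let $Ax^*=b$, and let $e_1,\dots,e_k\in\R^{d_1}$. For every block-list rule and every $t\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:general}
\E\|x_t-x^*\|^2\le\alpha^t\|x_0-x^*\|^2+\sum_{j=0}^{t-1}\frac{\alpha^{t-1-j}}{\|A\|_F^2}\sum_{\ell=1}^kq_\ell^{(j)}\|e_\ell\|^2 .
\end{equation}
If nobody is blocked, or more generally if $q_\ell^{(j)}\le q_\ell$ for all $j\ge0$ and $\ell\ge1$, then
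\begin{equation}\label{eq:main}
\E\|x_t-x^*\|^2\le\alpha^t\|x_0-x^*\|^2+\frac{1-\alpha^t}{1-\alpha}\,\frac1{\|A\|_F^2}\sum_{\ell=1}^kq_\ell\|e_\ell\|^2 .
\end{equation}
If moreover $\|e_\ell\|\le C$ for all $\ell$, then
\begin{equation}\label{eq:bounded}
\E\|x_t-x^*\|^2\le\alpha^t\|x_0-x^*\|^2+\frac{1-\alpha^t}{1-\alpha}\,\frac{C^2(1-q_0)}{\|A\|_F^2}.
\end{equation}
\end{theorem}

\begin{proof}
Zero rows are never drawn, and deleting them does not increase any $\|e_\ell\|$, so assume there are none. Write $z=x_j-x^*$, $z'=x_{j+1}-x^*$, $i=i_j$ and $e=e_{\ell_j}$. The update rule says that
\[
z'-z=\frac{e[i]-A_iz}{\|A_i\|^2}\,A_i^\top,\qquad\text{and so}\qquad A_iz'=e[i].
\]
Hence
\[
\|z'\|^2-\|z\|^2=\langle z'-z,\;z'+z\rangle=\frac{(e[i]-A_iz)(e[i]+A_iz)}{\|A_i\|^2}.
\]
Take expectations. By \eqref{eq:indep}, the probability of row $i$ cancels the denominator, and
\[
\E\|z'\|^2=\E\|z\|^2+\frac{\E\|e\|^2-\E\|Az\|^2}{\|A\|_F^2}\le\alpha\,\E\|z\|^2+\frac{\E\|e\|^2}{\|A\|_F^2}.
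\]
Since $\E\|e\|^2=\sum_{\ell\ge1}q_\ell^{(j)}\|e_\ell\|^2$, iterating gives \eqref{eq:general}. Summing the geometric series gives \eqref{eq:main}, and $\sum_{\ell\ge1}q_\ell=1-q_0$ gives \eqref{eq:bounded}.
\end{proof}

Inequality \eqref{eq:main} is inequality (1) of \citet{li2022}, with $t=i+1$. Inequality \eqref{eq:bounded} is their inequality (2), with $C^2(1-q_0)$ in place of the printed $Cq_0$.

The proof uses the vote only through \eqref{eq:indep}. It therefore applies unchanged if ties are broken at random, or if the winner is chosen at random among all sufficiently large groups. Both variants appear in the original description. In each case $q_\ell$ is the probability that $C_\ell$ wins, given that some category does.

\section{Examples}\label{sec:examples}
One scalar equation shows that Theorem~\ref{thm:main} gives up nothing that is true in the original statement. Throughout this section the test case is $A=(1)$ and $b=x^*=0$. Then $\alpha=0$ and $x_{j+1}=e_{\ell_j}$, so
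\begin{equation}\label{eq:scalar}
\E\,x_{j+1}^2=\sum_{\ell=1}^kq_\ell^{(j)}e_\ell^2 .
\end{equation}
In particular, \eqref{eq:general} holds with equality.

\begin{proposition}\label{prop:sharp}
Fix the categories, the sample size and the block-list rule.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:main} holds for all systems, errors, starting points and $t$ if and only if $q_\ell^{(j)}\le q_\ell$ for all $j\ge0$ and $\ell\ge1$.
\item[(b)] In that case, for each $C>0$, the constant $C^2(1-q_0)$ in \eqref{eq:bounded} is the smallest possible. Hence the constant $Cq_0$ is valid if and only if $C(1-q_0)\le q_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds. For the converse in (a), note that the numbers $q_\ell^{(j)}$ do not depend on the errors. By \eqref{eq:scalar}, inequality \eqref{eq:main} at $t=j+1$ reads $\sum_{\ell\ge1}(q_\ell^{(j)}-q_\ell)e_\ell^2\le0$. Take the errors distinct and positive, and let one of them tend to infinity. For (b), take distinct errors in $(0,C)$ tending to $C$. Then $\E\,x_1^2\to C^2(1-q_0)$.
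\end{proof}

\noindent\textbf{Both changes are needed.~}
Take two reliable workers and three adversaries of one category, with $n=3$ and $e_1=C=1$. Of the ten samples, one contains three adversaries, six contain two, and three contain one. Thus $q=1$ and $q_1=7/10$. The printed bound for bounded errors fails at the first update, since
\[
\E\,x_1^2=\tfrac7{10}>\tfrac3{10}=Cq_0 .
\]
Now block the worker, if there is one, who is outvoted at the first update. In the three cases above, the adversaries win the next vote with probability $7/10$, $1$ and $1/2$, respectively. Therefore
\[
\E\,x_2^2=\tfrac1{10}\cdot\tfrac7{10}+\tfrac6{10}\cdot1+\tfrac3{10}\cdot\tfrac12=\tfrac{41}{50}>\tfrac7{10}=q_1e_1^2 .
\]
So a block-list can violate \eqref{eq:main}, while \eqref{eq:general} remains valid.

\vspace{4mm}
\noindent\textbf{The counting conventions are needed.~}
Suppose that rounds without a mode were counted as iterations and that $q<1$. Then $\E\,x_1^2\ge(1-q)x_0^2$, which violates \eqref{eq:main} for large $x_0$.

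Next take $n=2$ and categories $C_0,C_1,C_2$ of sizes $2,1,1$. Here $q_1=q_2=0$, so the right side of \eqref{eq:main} is zero. If $e_1=e_2=1$ and the two adversaries were counted as one group, they would win as often as the reliable pair, giving $\E\,x_1^2=1/2$.

\section{Conclusion}
The convergence bound for distributed RK follows from one difference of squares and the independence of the row from the vote. The original bound holds for exactly those block-lists that never raise the winning probability of an adversarial category above its initial value. For every other block-list, the same proof gives \eqref{eq:general}. For errors of norm at most $C$, the optimal constant in the original bound is $C^2(1-q_0)$.

\end{document}
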